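# PRIVATE SAMPLES PURIFY EQUILIBRIA: FINITE-AGENT FICTITIOUS PLAY IN STRONGLY MONOTONE MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An equilibrium of a mean field game (MFG) can be realized by agents who use different deterministic policies, but something must decide who uses which. We show that plain fictitious play makes this decision by itself. In every round, each of $N$ agents privately sees a Poisson sample of the population and plays an exact pure best response to everything it has seen.

We consider finite MFGs with horizon $T$, state space $\mathcal X$, transitions independent of the mean field, and smooth, strongly monotone rewards. For every $N$, almost surely and in a set of rounds of density one, the profile actually played differs from an exact mean field equilibrium in at most $2T|\mathcal X|$ agents. Under a generic regularity condition, this holds in all but finitely many rounds. These profiles are pure $O(1/N)$-Nash equilibria of the $N$-agent game with local policies, and the constant does not depend on the strength of monotonicity. Both $1/N$ and $T|\mathcal X|$ are the optimal orders. Merely monotone games are covered after adding a congestion term of size $1/N$.

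For strongly monotone games and unit sampling rate, we also bound the expected average exploitability over $K$ rounds by $\tilde O(K^{-1/8}+1/N)$, with constants polynomial in the parameters of the game.

## 1 INTRODUCTION

**Background.** Equilibria of finite MFGs often require randomization. Anonymous (2026) showed that a population of heterogeneous deterministic agents can replace it, and proposed that such heterogeneity arises endogenously. That work builds pure profiles from a known equilibrium, either by central assignment or by independent sampling, with exploitability $O(N^{-1/2})$. Its finite-agent learning algorithm uses random switching coins and has no convergence theorem.

Classical fictitious play (Brown, 1951; Perrin et al., 2020) does not produce the heterogeneity either. Agents with a common belief and a common deterministic rule choose the same pure policy. Their time average may converge while the population is far from equilibrium in every round. The standard remedy is to randomize the best response (Fudenberg & Kreps, 1993).

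We keep exact best responses and let each agent form its belief from its own encounters. The resulting differences in belief vanish over time, yet they sort the population into equilibrium proportions.

**Research Questions.**

- **RQ1: Emergence.** Do finitely many identical deterministic learners reach a heterogeneous equilibrium in their actual play?
- **RQ2: Accuracy.** Can they match the best assignment that a coordinator could make?
- **RQ3: Efficiency.** Does this take polynomially many rounds, although there are exponentially many pure policies?

**Contributions.** All results assume smooth rewards and transitions independent of the mean field.

1. **Self-Organization.** In strongly monotone games, play is an exact equilibrium up to $2T|\mathcal X|$ agents in a set of rounds of density one. In regular games this holds in every late round (Theorem 1).
2. **Optimal Accuracy.** These profiles have exploitability $O(1/N)$. In general, no pure profile does better, and independent sampling gives only order $N^{-1/2}$ (Corollary 1, Counterexample 1).
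3. **All Monotone Games.** The accuracy does not depend on the monotonicity modulus. A perturbation of size $1/N$ therefore extends it to merely monotone games (Corollary 2).
4. **Polynomial Time.** In strongly monotone games with unit sampling rate, the expected average exploitability over $N^8$ rounds is $\tilde O(1/N)$. No regularity is needed (Theorem 2).

## 2 RELATED WORK

**Fictitious Play with Private Beliefs.** The idea that dispersed beliefs smooth the aggregate best response is due to Hopkins (1999), the closest earlier work. He derives an evolutionary-type dynamic for a continuum of randomly matched agents and studies its stability. Ramsza & Seymour (2010) analyze continuous-time approximations and obtain convergence in $2\times2$ coordination and anti-coordination games. Fudenberg & Takahashi (2011) treat personal histories with smoothed best responses. We analyze the exact discrete process in dynamic games with a fixed finite population. Its aggregate response is discontinuous, and our accuracy is finer than the $N^{-1/2}$ error of a continuum approximation.

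**Learning in Mean Field Games.** Perrin et al. (2020) and Anonymous (2026) prove convergence of averages under continuous-time fictitious play. In discrete time, rates can be arbitrarily slow polynomials even in zero-sum games (Abernethy et al., 2026). For independent learning in static strongly monotone games, Yardim et al. (2025) use regularized, randomized policies and obtain an error floor of order $N^{-1/3}$. Their agents do not know the rewards, whereas ours do.

**Pure Equilibria of Large Games.** Existence of pure $O(1/N)$-equilibria is classical for static Lipschitz anonymous games and rests on the Shapley–Folkman lemma (Starr, 1969; Azrieli & Shmaya, 2013). Dynamics that reach exact or approximate pure equilibria are known for market entry games (Duffy & Hopkins, 2005), for binary anonymous games (Babichenko, 2013), and through random search (Hart & Mas-Colell, 2006). We show that fictitious play performs Shapley–Folkman rounding, with any number of actions and without a potential.

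**Proof Techniques.** We use the gap function of Hofbauer & Sandholm (2009), a random time change (Ethier & Kurtz, 1986), an assignment duality gap as in auction algorithms (Bertsekas, 1988), and stability of perturbed optimization (Kalai & Vempala, 2005). Li & Tewari (2018) use anti-concentration to show that fictitious play with freshly resampled histories has no regret. They also show that keeping one sample forever can give linear regret against adaptive opponents. Our agents keep their samples and face an adaptive population, so we need a different argument.

## 3 MEAN FIELD GAMES: FROM MIXED STRATEGIES TO PURE PROFILES

*Notation:* We follow Anonymous (2026). Times are $t\in\{0,\dots,T-1\}$, and the state and action sets $\mathcal X,\mathcal U$ are finite. The sets $\Pi$ and $\Pi_{\rm pure}$ contain the behavioral and the pure policies, which depend on time and the agent's own state. Mixed strategies form $\mathcal S=\mathcal P(\Pi_{\rm pure})$. Put $d=T|\mathcal X|$. A flow $\mu\in\mathcal P(\mathcal X)^T$ is a vector in $\mathbb R^d$ with coordinates $e=(t,x)$, and $|\cdot|$ is the Euclidean norm. Proofs are in the Appendix.

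### 3.1 The Model

**Assumption 1.** Agents' states evolve independently, from a common initial law and under kernels $p_t(x'\mid x,u)$ that do not depend on the mean field. The reward at time $t$ is $c_t(x,u)+r_t(x,\mu^N_t)$, where $\mu^N_t$ is the empirical distribution of all $N$ states. Each $r_t(x,\cdot)$ is continuously differentiable. The quantities $|c_t|$, $|r_t|$, $|\nabla r_t(x,\cdot)|$ and the Lipschitz constant of $\nabla r_t(x,\cdot)$ are at most $L$.

**Assumption 2** (Lasry & Lions, 2007)**.** For some $\lambda\ge0$, all $t$ and all $\mu,\nu\in\mathcal P(\mathcal X)$,
$$\sum_x(\mu(x)-\nu(x))\,(r_t(x,\mu)-r_t(x,\nu))\le-\lambda|\mu-\nu|^2 .$$
The game is *strongly monotone* if $\lambda>0$.

Let $J^i$ be agent $i$'s expected total reward. The *exploitability* of a profile is
$$\mathcal E(\underline\pi)=\max_i\sup_{\hat\pi\in\Pi}\big[J^i(\hat\pi,\underline\pi^{-i})-J^i(\underline\pi)\big].$$
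The profile is an $\varepsilon$-Nash equilibrium if $\mathcal E(\underline\pi)\le\varepsilon$.

Let $\phi(\pi)$ be the state flow of policy $\pi$, and let $c(\pi)$ be its expected sum of the rewards $c_t$. With $F(\mu)_{t,x}=r_t(x,\mu_t)$, the value of $\pi$ against a flow $\mu$ is
$$J(\pi,\mu)=c(\pi)+\langle\phi(\pi),F(\mu)\rangle .$$
For $\sigma\in\mathcal S$, put $\bar\Lambda(\sigma)=\mathbb E_{\pi\sim\sigma}\phi(\pi)$ and $\mathcal J(\sigma,\mu)=\mathbb E_{\pi\sim\sigma}J(\pi,\mu)$. A *strategy mean field Nash equilibrium* (SMFNE) is a zero of
$$G(\sigma)=\max_\pi J(\pi,\bar\Lambda(\sigma))-\mathcal J(\sigma,\bar\Lambda(\sigma)).$$

An SMFNE $\sigma^*$ exists by Kakutani's theorem. Write $\mu^*=\bar\Lambda(\sigma^*)$. For $\mu=\bar\Lambda(\sigma)$, optimality of $\sigma^*$ against $\mu^*$ gives
$$G(\sigma)\ge\mathcal J(\sigma^*,\mu)-\mathcal J(\sigma,\mu)\ge\langle\mu^*-\mu,F(\mu)-F(\mu^*)\rangle\ge\lambda|\mu-\mu^*|^2.\tag{1}$$
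Hence the equilibrium flow is unique when $\lambda>0$. Let $\Pi^*$ be the set of pure best responses to $\mu^*$.

### 3.2 Equilibrium up to a Few Agents

**Definition 1.** A profile in $(\Pi^*)^N$ is an *equilibrium up to $q$ agents* if there are a set $I$ of at most $q$ agents and mixed strategies $(\tau^i)_{i\in I}$ such that
$$\frac1N\Big(\sum_{i\notin I}\delta_{\pi^i}+\sum_{i\in I}\tau^i\Big)$$
is an SMFNE with flow $\mu^*$.

**Proposition 1** (From flows to exploitability)**.** *Under Assumption 1, let a pure profile have mean flow $\mu=\frac1N\sum_i\phi(\pi^i)$, and let each $\pi^i$ be a best response to some flow $\nu^i$. Then*
$$\mathcal E(\underline\pi)\le2L\max_i\sum_t|\mu_t-\nu^i_t|+\frac{4LT}N .$$

**Definition 2.** A strongly monotone game is *regular* if $\operatorname{supp}\phi(\pi)\subseteq\operatorname{supp}\mu^*$ for every $\pi\in\Pi^*$.

Regularity is automatic when all transition probabilities are positive. It is also generic.

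**Proposition 2** (Regularity is generic)**.** *Under Assumptions 1 and 2 with $\lambda>0$, the game with rewards $r_t(x,\mu)+b_{t,x}$ is regular for Lebesgue-almost every $b\in\mathbb R^d$.*

### 3.3 Limits of Pure Profiles

**Counterexample 1** (The order $1/N$ cannot be improved)**.** Let $T=2$, $\mathcal X=\mathcal U=\mathbb Z_3$, $c=0$ and $N\ge2$. The initial law is uniform, the next state equals the action, and
$$r_t(x,\mu)=\mu(x-1)-\mu(x+1)-\tfrac12\mu(x).$$
This is Rock-Paper-Scissors with congestion. It is regular, with $\lambda=\frac12$ and uniform $\mu^*$. Since only final states matter, we may instead start all agents in state $0$. This preserves these properties at $t=1$ and makes every pure profile deterministic.

Let $n_x$ agents choose $x$, and put $y_x=n_{x-1}-n_{x+1}-n_x/2$. Moving from $x$ to $x-1$ gains $(y_{x-1}-y_x+\frac12)/N$. If all three states are occupied, these three gains sum to $3/(2N)$. Otherwise, choose $x$ with $n_x\ge1$ and $n_{x-1}=0$. Moving to $x+1$ then gains
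$$\frac{3n_x+n_{x+1}-3}{2N}\ge\frac{N-1}{2N}.$$
So every pure profile has $\mathcal E\ge1/(2N)$, and every homogeneous one has $\mathcal E\ge3/4$.

If policies are drawn independently from $\sigma^*$, then $\max y-\min y$ has order $\sqrt N$ by the central limit theorem. Exploitability then has order $N^{-1/2}$.

**Counterexample 2** (About $T|\mathcal X|$ exceptions are necessary)**.** Let $T\ge2$. The states are *wait*, *done*, and $|\mathcal X|-2\ge1$ doors. Agents start at *wait*, where they can stay or enter a door. Doors lead to *done*, which is absorbing.

Put $q=(T-1)(|\mathcal X|-2)$ and take $N>q$. Let $\mu^*$ put mass $(1-\frac1{2q})/N$ on every door at every time $t\ge1$. With $c=0$ and $r_t(x,\mu)=\mu^*_t(x)-\mu(x)$, the game is strongly monotone and regular, with equilibrium flow $\mu^*$.

In Definition 1, an agent outside $I$ cannot use a door, since it would contribute mass $1/N$. Each agent in $I$ contributes total door mass at most $1/N$. Hence $|I|\ge q-\frac12$, and so $|I|\ge q$.

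## 4 ALGORITHM AND LEARNING GUARANTEES

The game is repeated in rounds $k=1,2,\dots$, with fresh state noise in each round.

**Algorithm 1: Private Fictitious Play (PFP).** Every agent $i$ keeps a count for each pair $(t,x)$, initially zero. Round $k$ proceeds as follows.

1. For each $t$, agent $i$ normalizes its counts to obtain a belief $\hat\mu^{i,k-1}_t$. The belief is uniform if these counts are all zero.
2. It plays $\pi^{i,k}\in\arg\max_{\pi\in\Pi_{\rm pure}}J(\pi,\hat\mu^{i,k-1})$, with any fixed tie-breaking rule.
3. At each time $t$ it sees a Poisson$(\rho)$ number of independent draws from the realized distribution $\mu^{N,k}_t$, and adds them to its counts. Given the states, these samples are independent across agents and times.

Step 2 is one backward induction. An agent needs its own dynamics and rewards. It uses no index, random coin, step size, or knowledge of $N$.

Write $\underline\pi^k$ for the profile of round $k$ and $\sigma^k=\frac1N\sum_i\delta_{\pi^{i,k}}$ for its empirical strategy. Its flow is $\mu^k=\bar\Lambda(\sigma^k)$. Averages over rounds $1,\dots,k$ are denoted by $\bar\sigma^k$ and $\bar\mu^k$.

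### 4.1 Convergence of Actual Play

**Theorem 1** (Self-organization)**.** *Let Assumptions 1 and 2 hold with $\lambda>0$, and fix any $N$ and $\rho>0$. Almost surely, for every sufficiently large $k$ with $\operatorname{supp}\mu^k\subseteq\operatorname{supp}\mu^*$, the profile $\underline\pi^k$ is an equilibrium up to $2T|\mathcal X|$ agents. These rounds have asymptotic density one. If the game is regular, they include all but finitely many rounds.*

**Corollary 1** (Optimal accuracy)**.** *In the rounds described by Theorem 1,*
$$\max_t\|\mu^k_t-\mu^*_t\|_{\rm TV}\le\frac{2T|\mathcal X|}N,\qquad\mathcal E(\underline\pi^k)\le\frac{10LT^2|\mathcal X|}N .$$

These bounds do not involve $\lambda$, $\rho$ or $|\mathcal U|$. Arbitrarily weak congestion and arbitrarily large sampling rates give the same eventual accuracy. Privacy of the samples is essential: with shared samples all agents agree, and Counterexample 1 gives $\mathcal E\ge3/4$ forever.

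**Corollary 2** (Merely monotone games)**.** *Let Assumptions 1 and 2 hold with $\lambda=0$, and fix $b\in[0,1]^d$. Let all agents run PFP with $r_t(x,\mu)$ replaced by $r_t(x,\mu)+(b_{t,x}-\mu(x))/N$. Almost surely, in a set of rounds of density one, their exploitability in the original game is at most*
$$\frac{(10(L+1)d+2)\,T}N .$$
*For almost every $b$, this holds in all but finitely many rounds.*

**Why the population sorts itself.** After $k$ rounds, agents' counts differ by about $\sqrt k$, while one round changes them by $O(1)$. An agent therefore keeps its behavior for many rounds unless it is nearly indifferent. The population's history affects all beliefs through a single vector of $d$ visit counts. We show that no relevant value of this vector makes more than $2d$ agents nearly indifferent at once.

Monotonicity then makes the common part of the beliefs act like prices in an auction. These prices adjust until the few undecided agents can absorb the entire remaining imbalance.

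### 4.2 Scaling to Large Policy Spaces

Theorem 1 does not bound the time at which sorting is complete. The next result gives a finite-time guarantee on average over rounds.

**Theorem 2** (Polynomial time)**.** *Let Assumptions 1 and 2 hold with $\lambda>0$, and let $\rho=1$. For all $N\ge1$ and $K\ge2$,*
$$\frac1K\sum_{k=1}^K\mathbb E\Big[|\mu^k-\mu^*|^2+\mathcal E(\underline\pi^k)^2\Big]\le C\log^3(NK)\Big(\frac1{K^{1/4}}+\frac1{N^2}\Big),$$
*where $C$ is bounded by a universal polynomial in $d$, $L$ and $1/\lambda$.*

The constant does not depend on the number of pure policies or on the smallest positive transition probability.

## 5 DISCUSSION AND CONCLUSION

Under Assumptions 1 and 2 with $\lambda>0$, the heterogeneity that replaces randomization does arise endogenously. Identical learners with private samples divide themselves among pure policies. They reach the same order of accuracy as a coordinator, and Counterexample 2 shows that the number of exceptional agents is optimal up to a factor approaching two.

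The results have limits. Transitions do not depend on the mean field, and deviating agents observe only their own states. The proofs use Poisson sample sizes. We make no claim about unperturbed PFP when $\lambda=0$. Since the constant in Theorem 2 depends on $1/\lambda$, that theorem does not make Corollary 2 a polynomial-time result. We do not expect its exponent in $K$ to be sharp.

## REFERENCES

J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

Anonymous. Pure, mixed and behavioral strategy learning in mean field games. Submission to ICLR 2027, 2026.

Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38, 2013.

Y. Babichenko. Best-reply dynamics in large binary-choice anonymous games. *Games and Economic Behavior*, 81, 2013.

D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

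G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

J. Duffy and E. Hopkins. Learning, information, and sorting in market entry games: Theory and evidence. *Games and Economic Behavior*, 51, 2005.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 5, 1993.

D. Fudenberg and S. Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior*, 71, 2011.

S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57, 2006.

J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144, 2009.

E. Hopkins. Learning, matching, and aggregation. *Games and Economic Behavior*, 26, 1999.

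A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2, 2007.

Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 109, 2018.

S. Perrin, J. Pérolat, M. Laurière, M. Geist, R. Elie, and O. Pietquin. Fictitious play for mean field games: Continuous time analysis and applications. In *NeurIPS*, 2020.

M. Ramsza and R. M. Seymour. Fictitious play in an evolutionary environment. *Games and Economic Behavior*, 68, 2010.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

B. Yardim, S. Cayci, and N. He. A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915, 2025.

## A APPENDIX: DETAILED PROOFS

### A.1 Proofs of Propositions 1 and 2

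*Proof of Proposition 1.* Let agent $i$ use any $\hat\pi\in\Pi$. Conditional on $x^i_t=x$, the vector $\mu^N_t$ has mean $\mu_t+(\delta_x-\phi(\pi^i)_t)/N$. This mean is within $\sqrt2/N$ of $\mu_t$. By independence, the total variance is at most $1/N$. Taylor's formula around the mean gives
$$\big|\mathbb E[r_t(x,\mu^N_t)\mid x^i_t=x]-r_t(x,\mu_t)\big|\le\frac{\sqrt2L}N+\frac L{2N}\le\frac{2L}N .$$
Therefore
$$|J^i(\hat\pi,\underline\pi^{-i})-J(\hat\pi,\nu^i)|\le\frac{2LT}N+L\sum_t|\mu_t-\nu^i_t|.$$
Apply this to a deviation and to $\pi^i$, and use optimality of $\pi^i$ against $\nu^i$. □

*Proof of Proposition 2.* Suppose the game perturbed by $b$ is not regular. Let $B$ be the support of one of its SMFNEs, let $\mu^*$ be its equilibrium flow, and put $q=\dim\operatorname{aff}\phi(B)$.

Some best response $\pi$ visits a coordinate on which all flows in $\phi(B)$ vanish. Thus $\phi(\pi)\notin\operatorname{aff}\phi(B)$. The vector $w=F(\mu^*)+b$ makes $c(\pi')+\langle\phi(\pi'),w\rangle$ equal for all $\pi'\in B\cup\{\pi\}$. These equations define an affine space $\mathcal A$ of dimension $d-q-1$.

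So $b$ lies in the image of $\mathcal A\times\operatorname{conv}\phi(B)$ under the Lipschitz map $(w,\mu)\mapsto w-F(\mu)$. The domain has dimension $d-1$, so the image is a null set. There are finitely many pairs $(B,\pi)$. □

### A.2 Construction of the Samples and Convergence of Beliefs

**A time change.** For every agent $i$ and coordinate $e$, draw independent Poisson$(\rho/N)$ variables $\xi^i_{e,1},\xi^i_{e,2},\dots$ in advance. Order all visits to $e$ by round and then by visiting agent. Let agent $i$ record the $l$-th visit $\xi^i_{e,l}$ times. Each entry is independent of everything that happens before it is read. By Poisson splitting, this realizes Algorithm 1.

Let $n^k_e$ count all visits to $e$ in the first $k$ rounds. Put $m^k=n^k/N$ and $P^i(n)_e=\sum_{l\le n_e}\xi^i_{e,l}$. Agent $i$'s counts, divided by $\rho$, are
$$S^{i,k}=P^i(n^k)/\rho .$$
The vector $n^k$ belongs to
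$$\mathcal N_k=\Big\{n\in\mathbb N_0^d:\ \sum_xn_{t,x}=Nk\text{ for all }t\Big\},\qquad|\mathcal N_k|\le(Nk+1)^{d-T}.$$
For deterministic $n$, the variables $P^i(n)_e$ are independent and Poisson, with means $\rho n_e/N$. We use the standard fact that a Poisson variable of mean $m$ takes each value with probability at most $m^{-1/2}$.

**Concentration.** The processes $S^{i,k}-k\bar\mu^k$ and $m^k-k\bar\mu^k$ are martingales for the history of play. Each coordinate $\zeta$ of an increment is a bounded centered term plus, for $S^{i,k}$, a conditionally centered scaled Poisson term. Hence $\mathbb E[e^{s\zeta}\mid\text{past}]\le e^{C_\rho s^2}$ for $|s|\le1$. Taking $s=\pm\ell^{-1/2}$ in the exponential maximal inequality gives, for each of these martingales $Z$,
$$\mathbb P\Big(\max_{j\le\ell}|Z^{k+j}-Z^k|>x\sqrt{d\ell}\Big)\le2d\,e^{C_\rho-x}.\tag{2}$$

**Extension of $F$.** Extend $F$ to nonnegative vectors with positive sum in every time block by normalizing each block. Then $F(\hat\mu^{i,k})=F(S^{i,k})$ once every block has been sampled. The extension is invariant under scaling. Thus, for every flow $\mu$ and every difference $u$ of two flows,
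$$DF(\mu)\mu=0,\qquad\langle u,DF(\mu)u\rangle\le-\lambda|u|^2.\tag{3}$$
The inequality follows from Assumption 2 in the relative interior and extends to the boundary by continuity. We abbreviate $\phi^{i,k}=\phi(\pi^{i,k})$.

**Lemma 1.** *If $\lambda>0$, then almost surely $\bar\mu^k$, $m^k/k$ and every $S^{i,k}/k$ converge to $\mu^*$.*

*Proof.* By (2) and Borel–Cantelli, the differences between these sequences tend to zero. So $\sigma^{k+1}$ is an $o(1)$-best response to $\bar\mu^k$. By (1), it suffices to prove $G(\bar\sigma^k)\to0$.

Take any sequence $k_n\to\infty$ and put $z_n(s)=\int_0^s\sigma^{\lceil s'k_n\rceil}\,ds'$ for $s\in[0,1]$. Along a subsequence, $z_n\to z$ uniformly and $\dot z_n\to\dot z$ weakly in $L^2$, with $\dot z\in\mathcal S$ almost everywhere. Put $\nu(s)=\bar\Lambda(z(s)/s)$.

The suboptimality of $\dot z_n(s)$ against $\nu(s)$ is bounded and tends to zero for each $s>0$. It is affine in $\dot z_n(s)$. Integrating and passing to the weak limit shows that $\dot z(s)$ is a best response to $\nu(s)$ for almost every $s$.

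The function $\psi(s)=sG(z(s)/s)$ is locally Lipschitz on $(0,1]$, and $\psi(0+)=0$. Fix a point $s$ at which $\psi$ and $z$ are differentiable and $\tau=\dot z(s)$ is a best response. For all $s'$,
$$\psi(s')\ge s'\big[\mathcal J(\tau,\nu(s'))-\mathcal J(z(s')/s',\nu(s'))\big],$$
with equality at $s'=s$. The two sides therefore have the same derivative at $s$. With $u=\bar\Lambda(\tau)-\nu(s)$, this gives
$$\psi'(s)=\langle u,DF(\nu(s))u\rangle\le0 .$$
Hence $G(z(1))=0$. Since $z_n(1)=\bar\sigma^{k_n}$, the lemma follows. □

### A.3 General Position and Dissipation

In this subsection and the next, constants may depend on the game, $N$ and $\rho$. Define
$$M=DF(\mu^*),\qquad y^{i,k}=k\big(F(\hat\mu^{i,k})-F(\mu^*)\big),\qquad a=\frac1{16d+8}.$$
Let $\mathcal M=\operatorname{conv}\phi(\Pi^*)$, which contains $\mu^*$. Let $\Phi_+$ consist of the flows in $\phi(\Pi^*)$ whose support lies in $\operatorname{supp}\mu^*$.

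Call agent $i$ *pivotal at $k$* if $|\langle\phi-\phi',y^{i,k}\rangle|\le k^{2a}$ for two distinct flows $\phi,\phi'\in\Phi_+$.

**Lemma 2** (Few agents are pivotal)**.** *Almost surely, at most $2d$ agents are pivotal at $k$, for all sufficiently large $k$.*

*Proof.* Let $u=\phi-\phi'$ for distinct $\phi,\phi'\in\Phi_+$. Since $\langle u,Mu\rangle<0$, there is a coordinate $e=e(u)$ with $u_e\ne0$ and $(M^\top u)_e\ne0$. By the definition of $\Phi_+$, we have $\mu^*_e>0$.

Choose $\epsilon>0$ so small that the box $\mathcal B=\{s\ge0:|s-\mu^*|_\infty\le\epsilon\}$ lies in the domain of $F$ and, for every such $u$,
$$s_{e(u)}\ge\epsilon,\qquad|\partial_{e(u)}\langle u,F(s)\rangle|\ge\epsilon\qquad(s\in\mathcal B).$$

Fix $n\in\mathcal N_k$ with $n/(Nk)\in\mathcal B$. Let $E^i(k,n)$ be the event that $s=P^i(n)/(\rho k)$ lies in $\mathcal B$ and satisfies $k|\langle u,F(s)-F(\mu^*)\rangle|\le k^{2a}$ for some $u$.

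For a given $u$, condition on all coordinates except $e(u)$. Within $\mathcal B$, increasing the remaining count by one changes $k\langle u,F(s)\rangle$ by at least $\epsilon/\rho$, always in the same direction. So at most $1+2\rho k^{2a}/\epsilon$ values of this count qualify. Its Poisson mean is at least $\rho\epsilon k$. Summing over $u$ gives
$$\mathbb P(E^i(k,n))\le Ck^{2a-1/2}.$$

For fixed $n$, these events are independent across agents. The probability that at least $2d+1$ of them occur for some admissible $n$ is therefore at most
$$(Nk+1)^{d-T}\big(NCk^{2a-1/2}\big)^{2d+1}=O(k^{-T-1/4}).$$
This is summable in $k$. By Lemma 1, $m^k/k$ and all $S^{i,k}/k$ eventually lie in $\mathcal B$. From then on, $E^i(k,n^k)$ holds for every pivotal agent. Borel–Cantelli completes the proof. □

A vector $g$ is a *$\delta$-subgradient* of $f$ at $w$ if $f(z)\ge f(w)+\langle g,z-w\rangle-\delta$ for all $z$.

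**Lemma 3** (Dissipation)**.** *Let $f_n:\mathbb R^d\to\mathbb R$ be convex and uniformly Lipschitz, with $f_n(0)=0$. Let $v_n:[0,1]\to\mathcal M-\mu^*$ be measurable, and put $w_n(s)=M\int_0^sv_n$. Suppose that $v_n(s)$ is a $\delta_n$-subgradient of $f_n$ at $w_n(s)$ for almost every $s$, where $\delta_n\to0$. Then*
$$\limsup_n\Big[f_n(w_n(1))+\lambda\Big|\int_0^1v_n\Big|^2\Big]\le0 .$$

*Proof.* Pass to a subsequence attaining the limit superior along which $f_n\to f$ locally uniformly and $v_n\to v$ weakly in $L^2$. Then $v\in\mathcal M-\mu^*$ almost everywhere, and $w_n\to w=M\int_0^\cdot v$ uniformly.

For each rational $z$, integrate the subgradient inequality over an arbitrary measurable set and pass to the limit. This shows that $v(s)$ is an exact subgradient of $f$ at $w(s)$ for almost every $s$.

For such $s$, the function $s'\mapsto f(w(s'))-\langle v(s),w(s')\rangle$ is minimal at $s'=s$. Hence, almost everywhere,
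$$(f\circ w)'=\langle v,Mv\rangle\le-\lambda|v|^2 .$$
Integrate and apply Jensen's inequality. □

### A.4 Proof of Self-Organization (Theorem 1 and Corollaries 1 and 2)

*Proof of Theorem 1.* All statements below hold almost surely. By Lemma 1 and finiteness of $\Pi_{\rm pure}$, agents eventually use only policies in $\Pi^*$. These policies have equal value against $\mu^*$. Thus, for large $k$, the flow $\phi^{i,k+1}$ maximizes $\langle\cdot,y^{i,k}\rangle$ over $\mathcal M$.

**Step 1: Scores move together.** Put $\ell=\ell(k)=\lceil k^a\rceil$ and $v^j=\mu^j-\mu^*$. Apply (2) with $x=\ell^{1/4}$ and use Borel–Cantelli. Uniformly for $k\le j\le k+\ell$,
$$S^{i,j}-S^{i,k}=\sum_{l=k+1}^j\mu^l+o(\ell).$$
Scale invariance of $F$ gives
$$y^{i,j}-y^{i,k}=(j-k)\big(F(S^{i,j})-F(\mu^*)\big)+k\big(F(S^{i,j}/k)-F(S^{i,k}/k)\big).$$
Both $S^{i,j}/k$ and $S^{i,k}/k$ tend to $\mu^*$. Continuity of $DF$ and $M\mu^*=0$ therefore yield
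$$y^{i,j}-y^{i,k}=M\sum_{l=k+1}^jv^l+o(\ell).\tag{4}$$
The main term is the same for every agent.

**Step 2: An assignment gap.** For $Y=(y^1,\dots,y^N)$, define
$$H(Y)=\max_{\nu^1,\dots,\nu^N\in\mathcal M}\ \frac1N\sum_i\langle\nu^i-\mu^*,y^i\rangle .$$
Let $A(Y)$ be the same maximum under the constraint $\frac1N\sum_i\nu^i=\mu^*$. Both functions are convex and Lipschitz, and $W=H-A\ge0$.

Write $Y+w$ for the result of adding $w$ to every $y^i$. The constraint gives $A(Y+w)=A(Y)$. Put $Y^k=(y^{i,k})_i$ and $W_k=W(Y^k)$.

Call the window of rounds $k+1,\dots,k+\ell$ *balanced* if
$$\mu^*\in\frac1N\sum_i\operatorname{conv}\{\phi^{i,j}:k<j\le k+\ell\}.\tag{5}$$
Suppose it is balanced. Each $\phi^{i,j}$ is optimal for $y^{i,j-1}$, so by (4) it is $O(\ell)$-optimal for $y^{i,k+\ell}$. The mixtures in (5) are feasible for $A$. Hence, for a constant $C_1$,
$$W_{k+\ell}\le C_1\ell\qquad\text{after a balanced window.}\tag{6}$$

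**Step 3: Unbalanced windows reduce the gap.** Only finitely many polytopes can occur in (5). Those that miss $\mu^*$ have distance at least some $\kappa>0$ from it. The average of $\mu^j$ over the window belongs to the polytope. So an unbalanced window satisfies $|\frac1\ell\sum_jv^j|\ge\kappa$.

Define
$$f(z)=\frac{H(Y^k+\ell z)-H(Y^k)}\ell,\qquad v(s)=v^{k+\lceil s\ell\rceil},\qquad w(s)=M\int_0^sv .$$
For $j=k+\lceil s\ell\rceil$, equation (4) gives $Y^{j-1}=Y^k+\ell w(s)+o(\ell)$. The flows $(\phi^{i,j})_i$ attain $H(Y^{j-1})$. Using them as candidates at $Y^k+\ell z$ gives
$$H(Y^k+\ell z)\ge H(Y^k+\ell w(s))+\ell\langle v(s),z-w(s)\rangle-o(\ell),$$
uniformly in $s$ and $z$. Thus $v(s)$ is an $o(1)$-subgradient of $f$ at $w(s)$.

Lemma 3 gives $f(w(1))\le-\lambda\kappa^2+o(1)$ along unbalanced windows. By (4) and shift invariance of $A$, we have $W_{k+\ell}-W_k=\ell f(w(1))+o(\ell)$. Hence, for large $k$,
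$$W_{k+\ell}\le W_k-\tfrac12\lambda\kappa^2\ell\qquad\text{after an unbalanced window.}\tag{7}$$

**Step 4: Balanced windows occur with bounded gaps.** Divide the late rounds into consecutive windows with endpoints $k_{n+1}=k_n+\ell(k_n)$. Since $W\ge0$, inequality (7) forces some window to be balanced.

From then on, (6), (7) and monotonicity of $\ell(\cdot)$ give $W_{k_n}\le C_1\ell(k_n)$. Fix an integer $Q>2C_1/(\lambda\kappa^2)$. A run of $Q$ unbalanced windows would make $W$ negative. So every $Q$ consecutive late windows contain a balanced one.

**Step 5: Freezing the other agents.** Let $j$ be a late round with $\operatorname{supp}\mu^j\subseteq\operatorname{supp}\mu^*$, and suppose $k_n<j\le k_{n+1}$. Let $I$ be the set of agents pivotal at $k_n$. Lemma 2 gives $|I|\le2d$.

During the $Q$ windows starting at $k_n$, all scores move by $O(k_n^a)=o(k_n^{2a})$. An agent $i\notin I$ therefore has the same unique best element of $\Phi_+$ throughout. Whenever it plays a flow in $\Phi_+$ during these windows, it plays that one. By the choice of $j$, that flow is $\phi^{i,j}$.

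One of these windows is balanced, so $\mu^*=\frac1N\sum_i\nu^i$ with mixtures as in (5). Flows are nonnegative, so these mixtures put weight only on $\Phi_+$. Hence $\nu^i=\phi^{i,j}$ for every $i\notin I$.

For $i\in I$, choose $\tau^i\in\mathcal P(\Pi^*)$ with flow $\nu^i$. The strategy in Definition 1 is then supported on $\Pi^*$ and has flow $\mu^*$. It is therefore an SMFNE.

**Step 6: The support condition.** In a regular game, the condition holds in every late round. In general, each round that violates it puts at least a fixed positive mass outside $\operatorname{supp}\mu^*$, because there are finitely many pure profiles. Since $\bar\mu^k\to\mu^*$, these rounds have density zero. □

*Proof of Corollary 1.* Changing at most $2d$ agents changes each marginal by at most $2d/N$ in total variation and $2\sqrt2d/N$ in Euclidean norm. Proposition 1 with $\nu^i=\mu^*$ gives $\mathcal E\le(4\sqrt2d+4)LT/N\le10LTd/N$. □

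*Proof of Corollary 2.* The perturbed game satisfies the assumptions with constants $L+1$ and $\lambda=1/N$. Every total payoff changes by at most $T/N$, so exploitability changes by at most $2T/N$. Apply Theorem 1, Corollary 1 and Proposition 2. □

### A.5 Proof of the Finite-Time Bound (Theorem 2)

*Proof.* Here $\lesssim$ and $O(\cdot)$ hide only factors polynomial in $d$, $L$ and $1/\lambda$. Increasing $K$ by a factor of at most $16$, assume $K=\ell^4$ for an integer $\ell$. Put $\Gamma=C_0d\log(NK)$, where $C_0$ is a large absolute constant.

The claim is trivial if $\ell<\Gamma^2$, so assume $\ell\ge\Gamma^2$. The first $\ell^3$ rounds contribute $O(1/\ell)$ to the average. Below, $k$ always ranges over $\ell^3\le k<K$. Put
$$\varepsilon^2=\Gamma^2(\ell^{-1}+N^{-2}),\qquad R=4d\ell .$$

**Step 1: A bound uniform over histories.** Fix $k$ and $n\in\mathcal N_k$. Put $m=n/N$ and $M=DF(m/k)$, and define
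$$f(z)=\max_\pi\big\{kJ(\pi,m/k)+\langle\phi(\pi),M(z-m)\rangle\big\}.$$
This function is convex and $O(1)$-Lipschitz. Call a coordinate $e$ *heavy* if $m_e\ge\ell^3$, and *light* otherwise. With $S=P^i(n)$ and unit vectors $\mathbf 1_e$, let
$$\Delta^i(k,n)=\sum_{e\text{ heavy}}\big[f(S+R\mathbf 1_e)+f(S-R\mathbf 1_e)-2f(S)\big].$$
These variables are independent across $i$, and $0\le\Delta^i\lesssim\ell$.

Along any coordinate line, the unit second differences of $f$ are nonnegative and sum to $O(1)$. A second difference of step $R$ is a sum of $R^2$ shifted unit second differences. Its sum over the integer points of the line is therefore $O(R^2)$. Each heavy count takes any value with probability at most $\ell^{-3/2}$. Hence $\mathbb E\Delta^i\lesssim\sqrt\ell$.

For i.i.d. variables $X_i\in[0,B]$, Chernoff's method gives
$$\mathbb P\Big(\frac1N\sum_iX_i>2\mathbb EX_1+\frac{B\Gamma}N\Big)\le e^{-\Gamma}.$$
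Take a union bound over all $(k,n)$, and apply (2) with $x=\Gamma/\sqrt d$. We obtain an event $\Omega$ of probability at least $1-K^{-4}$ on which
$$\frac1{N\ell}\sum_i\Delta^i(k,n)\lesssim\varepsilon\qquad\text{for all }k\text{ and }n\in\mathcal N_k,\tag{8}$$
and on which every martingale of A.2 satisfies
$$|Z^{j'}-Z^j|\le\Gamma\sqrt{j'-j}\qquad(0\le j<j'\le2K).$$

From now on, take $n=n^k$. On $\Omega$, for $k\le j\le k+\ell$,
$$|S^{i,j}-S^{i,k}|_1\le R/2,\qquad|S^{i,j}-m^k|+|m^k-k\bar\mu^k|\lesssim\Gamma\sqrt k\le k/\ell .\tag{9}$$
The block sums of $S^{i,j}/k$ differ from $1$ by at most $\ell^{-2}+\sqrt{2d}/\ell\le\frac12$. On the convex set where block sums lie in $[\frac12,\frac32]$, the derivative $DF$ is $O(1)$-bounded and $O(1)$-Lipschitz. Also, all beliefs $\hat\mu^{i,j}$ in this range are within $O(1/\ell)$ of $\bar\mu^k$.

**Step 2: The population changes slowly.** For $k<j\le k+\ell+1$, define
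$$\theta_{k,j}=\frac1N\sum_i|\phi^{i,j}-\phi^{i,k+1}|,\qquad\theta_k=\theta_{k,k+\ell+1}+\frac1\ell\sum_{j=k+1}^{k+\ell}\theta_{k,j}.$$
We claim that
$$\sum_k\mathbb E\theta_k^2\lesssim K\varepsilon^2.\tag{10}$$

Work on $\Omega$ and fix $i$. Put $S=S^{i,k}$, and let $z$ be the restriction of $S^{i,j-1}-S$ to heavy coordinates. Let $\beta^i$ be the sum of $S^{i,k+\ell}-S$ over light coordinates.

By (9), replacing $kJ(\pi,\hat\mu^{i,j-1})$ by its linearization in the definition of $f$ causes an error $O(\Gamma^2)$. So $g_j=M^\top\phi^{i,j}$ is an $O(\Gamma^2)$-subgradient of $f$ at $S^{i,j-1}$. It is therefore a $\delta$-subgradient at $S+z$, with $\delta\lesssim\Gamma^2+\beta^i$.

Choose an exact subgradient $g$ at $S$, and put $\psi(w)=f(S+w)-f(S)-\langle g,w\rangle$. This function is convex and nonnegative. Consider the $\ell_1$-ball of radius $R$ in the heavy coordinates. At its vertices $\psi\le\Delta^i$, so the same bound holds throughout the ball. For heavy $e$, the points $z\pm\frac R2\mathbf 1_e$ lie in this ball. Thus
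$$\pm\tfrac R2(g_j-g)_e\le\psi(z\pm\tfrac R2\mathbf 1_e)-\psi(z)+\delta\le\Delta^i+\delta .$$

Apply this to both $j$ and $k+1$. For $u=\phi^{i,j}-\phi^{i,k+1}$, we get
$$|(M^\top u)_{\rm heavy}|\lesssim(\Delta^i+\Gamma^2+\beta^i)/\ell .$$
On the other hand, (3) gives
$$\lambda|u|^2\le-\langle M^\top u,u\rangle\le|u|\,|(M^\top u)_{\rm heavy}|+\|M\|\,|u|\,|u_{\rm light}| .$$
Put $\alpha_{k,j}=\sum_{e\text{ light}}\mu^j_e$ and $\beta_k=\frac1{N\ell}\sum_i\beta^i$. Cancel $|u|$, average over agents, and use (8) and $\Gamma^2/\ell\le\varepsilon$. This gives
$$\theta_{k,j}\lesssim\varepsilon+\beta_k+\alpha_{k,j}+\alpha_{k,k+1}.\tag{11}$$

A coordinate that is light at $k$ satisfies $m^j_e\le2\ell^3$. Since $\mu^j$ is the conditional mean of $m^j-m^{j-1}$,
$$\mathbb E\alpha_{k,j}\le\mathbb E\sum_e(m^j_e-m^{j-1}_e)\,\mathbf 1\{m^j_e\le2\ell^3\}.$$
For each fixed value of $j-k$, the sum over $k$ is at most $2d\ell^3$. The same bound holds for $\sum_k\mathbb E\beta_k$, because $\mathbb E\beta_k=\frac1\ell\sum_{j=k+1}^{k+\ell}\mathbb E\alpha_{k,j}$.

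The last three terms of (11) are $O(1)$ on $\Omega$, so their squares are at most $O(1)$ times their values. Since $\ell^3\le K\varepsilon^2$ and $\theta_k=O(1)$ everywhere, (10) follows.

**Step 3: A Lyapunov inequality.** Define
$$V_k=\frac kN\sum_i\Big[\max_\pi J(\pi,\hat\mu^{i,k})-\mathcal J(\bar\sigma^k,\hat\mu^{i,k})\Big],\qquad v_k=\frac1\ell\sum_{j=k+1}^{k+\ell}\mu^j-\bar\mu^k .$$
Then $0\le V_k\lesssim k$. Put $k'=k+\ell$. Use $\pi^{i,k'+1}$ as a candidate in the maximum at round $k$. Agent $i$'s contribution to $N(V_{k'}-V_k)$ is then at most
$$k\big\langle\phi^{i,k'+1}-\bar\mu^k,\,F(\hat\mu^{i,k'})-F(\hat\mu^{i,k})\big\rangle+\sum_{j=k+1}^{k'}\Big[\max_\pi J(\pi,\hat\mu^{i,k'})-\mathcal J(\sigma^j,\hat\mu^{i,k'})\Big].$$

On $\Omega$, every policy in $\sigma^j$ is optimal for a belief within $O(1/\ell)$ of $\hat\mu^{i,k'}$. So the sum is $O(1)$. Put $\zeta^i=S^{i,k'}-S^{i,k}-\sum_{j=k+1}^{k'}\mu^j$. Equations (3) and (9) give
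$$k\big(F(\hat\mu^{i,k'})-F(\hat\mu^{i,k})\big)=\ell Mv_k+M\zeta^i+O(1).$$

We have $|\mu^{k'+1}-\bar\mu^k-v_k|\le\theta_k$, and $|\zeta^i|\le\Gamma\sqrt\ell$ on $\Omega$. Averaging over agents therefore yields
$$V_{k'}-V_k\le-\lambda\ell|v_k|^2+O\big(\ell\theta_k|v_k|+\theta_k\Gamma\sqrt\ell+1\big)+D_k,$$
where
$$D_k=\frac1N\sum_i\langle\phi^{i,k+1}-\bar\mu^k,M\zeta^i\rangle .$$

The quantities $\phi^{i,k+1}$, $\bar\mu^k$ and $M$ are known after round $k$. Hence $\mathbb ED_k=0$ and $\mathbb ED_k^2\lesssim\ell$. The complement of $\Omega$ thus contributes $O(1)$ in expectation. Young's inequality now gives
$$\mathbb EV_{k+\ell}-\mathbb EV_k+\tfrac\lambda2\ell\,\mathbb E|v_k|^2\lesssim\ell\,\mathbb E\theta_k^2+\Gamma^2.\tag{12}$$

**Step 4: Summation.** For each residue $s$ modulo $\ell$, put
$$B_s=\ell^3+\sum_{k\equiv s}\big(\ell\,\mathbb E\theta_k^2+\Gamma^2\big).$$
By (10), $\sum_sB_s\lesssim\ell K\varepsilon^2$. Telescoping (12) along a residue class gives $\mathbb EV_k\lesssim B_s$ for $k\equiv s$. It also gives $\ell\sum_{k\equiv s}\mathbb E|v_k|^2\lesssim B_s$. Since $\sum_{k\equiv s}1/k\lesssim(\log K)/\ell$, we obtain
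$$\sum_k\mathbb E|v_k|^2\lesssim K\varepsilon^2,\qquad\sum_k\frac{\mathbb EV_k}k\lesssim K\varepsilon^2\log K.\tag{13}$$

Finally, $|\mu^{k+1}-\bar\mu^k|\le\theta_k+|v_k|$. On $\Omega$, inequality (1) and Proposition 1 give
$$\lambda|\bar\mu^k-\mu^*|^2\le\frac{V_k}k+O(1/\ell),\qquad\mathcal E(\underline\pi^{k+1})\lesssim\theta_k+|v_k|+\frac1\ell+\frac1N .$$
By (10) and (13), the average in Theorem 2 is $O(\varepsilon^2\log K)$, which is the stated bound. □
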